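# Finite-Sum Nonconvex–Strongly-Concave Minimax Optimization with Arbitrary Component Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Tang and Jia proved that finite-sum nonconvex–strongly-concave minimax optimization needs $\Omega(n+\min\{\sqrt n\,\kappa,n^{3/4}\sqrt\kappa\}L\Delta/\varepsilon^2)$ exact gradient or proximal queries under mean-squared smoothness. We prove the same bound when every query also returns $B$ bits that are an arbitrary function of the entire queried component. The number $B$ does not enter the bound, and the dimension is $\mathrm{poly}(n,\kappa,L\Delta/\varepsilon^2)\log(B+2)$. The result also allows exact global minimax solutions of a component under any continuous regularizer that is concave in the dual variable. A second construction, of larger dimension, proves the bound with exact proximal steps and $B$ arbitrary bits for individually smooth components. Both bounds are tight up to a factor $\log^2(2+\kappa)$. The proofs hide a planted tree among nearly orthogonal decoys and encode every exact response by a short certificate.

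**Keywords:** minimax optimization, finite sums, oracle complexity, communication complexity, individual smoothness

## 1 Introduction

Training a model against worst-case perturbations of $n$ data blocks leads to the nonconvex–strongly-concave (NC–SC) problem
$$\min_{p\in\mathbb R^{d_p}}V(p),\qquad V(p)=\max_{y\in\mathbb R^{d_y}}F(p,y),\qquad F=\frac1n\sum_{i=1}^nF_i .$$
Let $L$ be the smoothness constant, $\mu$ the modulus of strong concavity, $\Delta$ the initial gap and $\varepsilon$ the target for $\|\nabla V\|$. Put
$$\kappa=L/\mu,\qquad S=L\Delta/\varepsilon^2,\qquad h=\min\{\sqrt n\,\kappa,\ n^{3/4}\sqrt\kappa\}.$$
Under mean-squared smoothness, Zhou (2026) proved the lower bound $\Omega(n+hS)$ for zero-respecting gradient methods. Peng et al. (2026b) proved it for all randomized algorithms with exact gradients and proximal steps.

Both results depend on the form of the oracle. Their hard components have short descriptions, and an algorithm that could ask for these descriptions would finish in $n$ queries. Their smoothness constants are also of order $\sqrt nL$, and both papers leave the individually $L$-smooth case open.

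We show that the rate survives the removal of both restrictions. An algorithm may have any computation performed on a whole component, provided that the result is one of the exact responses listed in Section 2 or has at most $B$ bits. For fixed $n,\kappa,S$, the length $B$ may be exponential in the dimension.

| Source | Smoothness | Algorithms and oracle | Lower bound |
|---|---|---|---|
| Zhou (2026) | mean-squared | zero-respecting; gradients | $n+hS$ |
| Peng et al. (2026b) | mean-squared | all; gradients, proximal steps | $n+hS$ |
| **Theorem 1** | mean-squared | all; also global solves and $B$ arbitrary bits | $n+hS$ |
| Zhou (2026) | individual | zero-respecting; gradients | $n+\min\{\kappa,\sqrt{n\kappa}\}S$ |
| Peng et al. (2026a) | individual | all; gradients | $n+\sqrt nS$ |
| **Theorem 2** | individual | all; also proximal steps and $B$ arbitrary bits | $n+hS$ |

## 2 Models and Main Results

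### 2.1 Finite Sums and Arbitrary Component Oracles

We use the class $\mathcal F(n,L,\mu,\Delta)$ of Peng et al. (2026b). The components are $C^1$, the mean $F(p,\cdot)$ is $\mu$-strongly concave, and, with $w=(p,y)$,
$$\frac1n\sum_i\|\nabla F_i(w)-\nabla F_i(w')\|^2\le L^2\|w-w'\|^2,\qquad V(0)-\inf V\le\Delta,\qquad\|\nabla F(0,0)\|^2\le2L\Delta .$$
The subclass $\mathcal F_{\rm ind}$ requires each $\nabla F_i$ to be $L$-Lipschitz. Write $d=d_p+d_y$.

A *$B$-query* names an index $i$ and receives all of the following at unit cost.

- **(O1)** The germ of $F_i$ at a chosen point. This includes the exact value and every derivative that exists there.
- **(O2)** An exact saddle point of $F_i(p,y)+(\|p-\bar p\|^2-\|y-\bar y\|^2)/(2\gamma)$, for a chosen center and a chosen *legal* $\gamma>0$. Legal means that this function is convex–concave and has a saddle point.
- **(O3)** The value $\Pi(F_i)$, where the algorithm chooses any map $\Pi$ from functions to $\{0,1\}^B$.

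A *global $B$-query* also chooses a continuous $\mathcal R(p,y)$ that is concave in $y$, possibly zero, and receives:

- **(O4)** Exact points $p^+\in\arg\min_p\sup_y(F_i+\mathcal R)$ and $y^+\in\arg\max_y(F_i+\mathcal R)(p^+,y)$, or a report that they do not exist. Ties are broken by least norm and then lexicographically.

Algorithms are adaptive and randomized, with no restriction on computation or output. The cost $Q$ is the number of queries. An algorithm *solves* a class if, on every instance, it stops almost surely and satisfies $\mathbb E\|\nabla V(p_{\rm out})\|\le\varepsilon$ or $\mathbb P(\|\nabla V(p_{\rm out})\|\le\varepsilon)\ge2/3$.

**Theorem 1 (Arbitrary oracles in polynomial dimension).** *Let $n\ge2$, $\kappa\ge1$, $S\ge2^{31}$ and $B\ge0$. Every algorithm that solves $\mathcal F(n,L,\mu,\Delta)$ with global $B$-queries satisfies*
$$\mathbb EQ\ge2^{-57}(n+hS)$$
*on some instance of dimension $O(n^5\kappa^8S^2\log(B+2))$. The components of this instance are $C^{1,1}$ and $\mu$-strongly concave in $y$, and $y^*(0)=0$. They have a common set of legal parameters and unique proximal responses.*

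**Theorem 2 (Individually smooth components).** *There are universal $c,S_0>0$ with the following property. Let $n\ge2$, $\kappa\ge1$, $S\ge S_0$ and $B\ge0$. Every algorithm that solves $\mathcal F_{\rm ind}(n,L,\mu,\Delta)$ with $B$-queries satisfies*
$$\mathbb EQ\ge c(n+hS)$$
*on some instance with $y^*(0)=0$ and dimension at most $C(n,\kappa,S)\log(B+2)$.*

Theorem 1 is proved in Appendices A–C and Theorem 2 in Appendix D. Neither proof uses an earlier lower bound.

### 2.2 Comparison with Prior Assumptions

The oracle of Peng et al. (2026b) is contained in (O1) and (O2). The case $B=0$ of Theorem 1 therefore implies their Theorem 1, on a wider and explicit accuracy range. Theorem 2 answers their question about individually smooth sums, up to $\log^2(2+\kappa)$, for every $B$.

Response (O3) covers every one-component subroutine with finite-precision output, such as sketches, surrogate models and any number of local training steps. It also covers distributed protocols. If each of $n$ machines knows one component completely, they must send $\Omega(n+hS)$ messages of $B$ bits.

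## 3 Technical Overview

**Decoys.** As in Zhou (2026), we join primal blocks by dual paths whose edges have random owners. An edge is a pair of unit vectors, and consecutive edges share a vector. Since an owner can now describe its own edge, we put that edge in a list of $K\gg B$ independent decoys. Adjacent edges have different owners, so a component alone cannot recognize an edge away from the root. We show that the edges must still be discovered in order, at a cost of order $n$ messages each.

**Geometry.** All lists fit in dimension proportional to $\log K$, because we only need near-orthogonality. Thresholds keep few entries active at any point. The main difficulty is that decoys are real terms of the objective and could create stationary points. We calibrate the edges so that the origin is stable along an isolated decoy but unstable along the connected path. Every approximately stationary point then reveals the last vector of the path.

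**Exact responses.** The few entries active at a response determine that response exactly. Thus (O1), (O2) and (O4) are themselves short messages.

**Individual smoothness.** We replace the path by a tree in which half of the components each own one child of every vertex. This spreads an interaction over many components. A wall in each planted coordinate forces an approximately stationary point to reveal half of the vertices at a deep level.

## 4 Matching Upper Bound and the Limit on Answer Length

For $S\ge2$, Peng et al. (2026b, Theorem 2) solve $\mathcal F(n,L,\mu,\Delta)$ with $O((n+hS)\log^2(2+\kappa))$ expected component gradients. Both of our bounds are therefore tight up to the factor $\log^2(2+\kappa)$.

Our proofs are unaffected by adding unused primal coordinates. For fixed $n,\kappa,S$ and large $d$, they thus allow $B=2^{\Omega(d)}$. This order of growth is the largest possible.

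**Proposition 3.** *If $S\ge1$ and $B\ge(600\sqrt n\kappa^2S)^{2d}$, then $n$ $B$-queries solve $\mathcal F(n,L,\mu,\Delta)$ in dimension $d$.*

*Proof.* Rescale so that $L=\varepsilon=1$. The function $\Theta=\|\nabla_pF\|+\kappa\|\nabla_yF\|$ is $2\kappa$-Lipschitz, and $\|\nabla V(p)\|\le\Theta(p,y)$. A minimizer $\bar p$ of $V(p)+\|p\|/8$ has $\|\bar p\|\le8S$. The point $(\bar p,y^*(\bar p))$ has norm at most $18\kappa S$ and satisfies $\Theta\le1/8$.

Put $H=(600\sqrt n\kappa^2S)^d$, and take a $1/(16\kappa)$-net of this ball with at most $H$ points. Ask component $i$ for the exact $\nabla F_i(0)$, and for $\nabla F_i(w)-\nabla F_i(0)$ to accuracy $1/(16\kappa)$ at each net point $w$. These differences have norm at most $18\sqrt n\kappa S$, so $H\lceil\log_2H\rceil\le B$ bits suffice. Now $\Theta$ is known on the net to within $1/8$, and the best estimated point has $\Theta\le1/2$. ∎

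## 5 Related Work

Dual paths for NC–SC lower bounds go back to Li et al. (2021); see also Zhang et al. (2021). Random owners are due to Zhou (2026), and flat edge penalties appear in Woodworth and Srebro (2016). From Peng et al. (2026b) we borrow a threshold that grows with the radius and a cosine term that fixes the legal parameters. The quadratic instance for the term $n$ follows these two 2026 papers.

Orthogonal branching under individual smoothness, and the binomial count of reachable mass, come from Wu et al. (2026). They treat nonconvex–concave problems with values and gradients, and note that their result does not settle the individually smooth NC–SC case.

Arjevani and Shamir (2015) prove round lower bounds for distributed convex optimization under a structural assumption, and ask for multi-round bounds without it. Our theorems give such bounds for NC–SC problems. Our communication problem is related to pointer chasing (Nisan and Wigderson, 1993) and hidden pointer chasing (Assadi et al., 2019). Its analysis uses the density-restoring partition of Göös et al. (2017), which Mao et al. (2025) applied to pointer chasing. We prove the version we need.

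## 6 Discussion

In high dimension, no computation on single components with answers of subexponential length improves on component gradients by more than $O(\log^2(2+\kappa))$. We do not remove this factor. Our dimension bound in Theorem 1 has higher degree than that of Peng et al. (2026b). In Theorem 2, the factor $C(n,\kappa,S)$ is exponential, and only the mean is concave in $y$. We do not know whether polynomial dimension suffices there for all $B$. Oracles that examine several components jointly are also outside our argument.

## Appendix A. The Hard Family and Its Global Geometry

### A.1 Planted Lists

Let $N=\lfloor n/2\rfloor$, and fix disjoint $N$-element sets $I^0,I^1\subset[n]$. We use two rooted trees, in which each edge $e$ has a set $I_e$ of possible owners. The depth of an edge is that of its lower endpoint.

- The *path* has $E$ edges. Its edge of depth $l$ has $I_e=I^{l\bmod2}$.
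- The *branching tree* is the complete $N$-ary tree of depth $E+1$. The $N$ edges of depth $l$ below a vertex have as their sets $I_e$ the $N$ singletons of $I^{l\bmod2}$.

In both trees, edges with a common vertex have disjoint sets $I_e$. Let $J$ be the number of edges.

A *label* is an element of $\mathcal U=\{\pm D^{-1/2}\}^D$. The root has a fixed public label $u_0$. The *secret* consists of independent uniform choices of a label $u_v$ for every other vertex, and of an owner $\sigma_e\in I_e$ and a position $k_e\in[K]$ for every edge.

For every edge $e$, each $i\in I_e$ receives a list of $K$ independent uniform *entries* $\alpha=(u_\alpha^-,u_\alpha^+)\in\mathcal U^2$. Entry $k_e$ in the list of $\sigma_e$ is then overwritten by the labels of the upper and lower endpoints of $e$. These entries are *planted*, and all others are *decoys*.

The lists are *$\delta$-incoherent* if any two label occurrences have inner product at most $\delta$ in absolute value, unless they belong to the same vertex. By Gershgorin's theorem, in that case
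$$\text{the Gram matrix of at most }k+1\text{ distinct labels has spectrum in }[1-k\delta,1+k\delta].\tag{1}$$
All geometric statements assume incoherence and are uniform in $K$ and $D$.

### A.2 Parameters and Edge Functions

For Theorem 1 we use the path, with labels $u_0,\dots,u_E$. Take $\omega=\sqrt n$. We also allow $\omega=n$, which is needed for bounded $n$ in Appendix D. Set
$$m=\max\{1,\lfloor2^{-13}\sqrt{\kappa/\omega}\rfloor\},\quad\nu=\max\{16,2^8\omega/\kappa\},\quad a=2m/5,\quad r=2^{-19}/m,$$
$$\lambda=L/(32\nu),\quad s=2^8\varepsilon/\lambda,\quad M=\lfloor2^{-27}S/\nu\rfloor,\quad E=Mm,$$
$$\Lambda=2^{15}\sqrt m,\quad R=2^{22}nm^2\Lambda,\quad\eta=2^{-7}/(mR),\quad\delta=2^{-9}\eta^2,\quad k_0=8/\eta^2 .$$
Assume $M\ge1$ until Section C.3. Note that $m\ge2$ implies $\nu=16$, and that $2k_0\delta=1/32$.

For $Y\in\mathbb R^{2D}$ and an entry $\alpha$, define
$$\theta(Y)=\eta\sqrt{R^2+(\|Y\|-R)_+^2},\qquad w_\alpha=(u^-_\alpha,-u^+_\alpha),\qquad s_\alpha(Y)=\langle w_\alpha,Y\rangle-\theta(Y).$$
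The entry is *active* if $s_\alpha(Y)\ge0$. With $\alpha$ ranging over the entries of component $i$ at depth $l$, put
$$g_{l,i}(Y)=\max_{\pi\ge0,\ \|\pi\|\le\Lambda}\Big\{\sum_\alpha\pi_\alpha s_\alpha(Y)-\tfrac12\|\pi\|^2\Big\},\qquad g_l=\sum_ig_{l,i}.$$
If there are no such entries, $g_{l,i}=0$.

**Lemma 4 (Edge estimates).** *The following hold, also after deleting any entries.*

1. *At most $k_0$ entries of depth $l$ are active at any $Y$.*
2. $\sum_i\|\nabla g_{l,i}(Y)-\nabla g_{l,i}(Y')\|^2\le32^2\|Y-Y'\|^2$.
3. *Each $g_{l,i}$ is $(3\Lambda/R)$-weakly convex.*
4. *We have $0\le g_l(Y)\le2\|Y\|^2$ and $\|\nabla g_l(Y)\|\le9\|Y\|$. If $\|Y\|\le\Lambda/2$, then $\nabla g_l(Y)=\sum_\alpha(\langle w_\alpha,Y\rangle-\eta R)_+w_\alpha$.*

*Proof.* The function $\theta$ is positive, $\theta(Y)\ge\eta\|Y\|/\sqrt2$, $\|\nabla\theta\|\le\eta$, and $\nabla\theta$ is $(\eta/R)$-Lipschitz. If $k\ge1$ entries are active, then $Y\ne0$, and (1) gives $k\eta^2/2\le2(1+k\delta)$. This proves part 1.

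The maximizer $\pi_i(Y)$ is the projection of the vector $(s_\alpha(Y)_+)_\alpha$ onto the ball of radius $\Lambda$. Moreover,
$$\nabla g_{l,i}(Y)=\sum_\alpha\pi_\alpha(Y)\,(w_\alpha-\nabla\theta(Y)).$$
At most $2k_0$ entries are active at $Y$ or $Y'$. Their vectors $w_\alpha$ form a matrix of norm at most $3/2$, and $\eta\sqrt{2k_0}=4$. The concatenated maximizers therefore satisfy $\|\pi(Y)-\pi(Y')\|\le5.5\|Y-Y'\|$, and
$$\|\nabla g_{l,i}(Y)-\nabla g_{l,i}(Y')\|\le5.5\|\pi_i(Y)-\pi_i(Y')\|+\|\pi_i(Y')\|_1\frac\eta R\|Y-Y'\|.$$
Since $\sum_i\|\pi_i\|_1^2\le k_0\Lambda^2\le(3\Lambda/\eta)^2$, part 2 holds with constant $5.5^2+3\Lambda/R\le32$.

Freezing $\pi=\pi_i(Y)$ gives a $(3\Lambda/R)$-smooth minorant of $g_{l,i}$ that touches it at $Y$. This proves part 3. Part 4 follows from $\|(s_\alpha(Y)_+)_\alpha\|\le\frac32\|Y\|$. ∎

### A.3 Components and Class Membership

The variables are $x_0,\dots,x_M\in\mathbb R^D$ and $y_{j,k}\in\mathbb R^D$ for $1\le j\le M$ and $0\le k\le m$. For $l=(j-1)m+k$ with $k\ge1$, write $Y_l=(y_{j,k-1},y_{j,k})$. Put
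$$\bar y_{j,0}=x_{j-1},\qquad\bar y_{j,m}=-x_j,\qquad c_0=c_m=\nu,$$
and put $\bar y_{j,k}=0$ and $c_k=r$ for $0<k<m$. Define
$$f_i(x,y)=\sum_{j=0}^M\Big[\tfrac12\|x_j\|^2+3\nu(\|x_j\|-1)_+^2\Big]-\langle u_0,x_0\rangle-\sum_{j,k}\frac{c_k}2\|y_{j,k}-\bar y_{j,k}\|^2-na\sum_lg_{l,i}(Y_l).$$
Let $f$ be the mean, $c_{\min}=\min_kc_k$ and $\varsigma^2=2\mu/(\lambda c_{\min})$.

- If $\kappa\ge8$, set $F_i^\circ(x,y)=\lambda s^2f_i(x/s,\varsigma y/s)$ and $U(x)=\max_yf(x,y)$.
- If $\kappa<8$, then $m=1$. Use a scalar dual variable, and set $F_i^\circ(x,y)=\lambda s^2f_i(x/s,\bar y(x/s))-\mu y^2/2$ and $U(x)=f(x,\bar y(x))$.

Finally, with $p=(x,\xi)$, $\xi\in\mathbb R^n$ and $\ell=nL/\omega$, let
$$F_i(p,y)=F_i^\circ(x,y)+\ell(1-\cos\xi_i).\tag{2}$$
Component $i$ depends only on its own lists. Also $\|\nabla V(p)\|\ge\lambda s\|\nabla U(x/s)\|$.

**Lemma 5 (Admissibility).** *The sum (2) lies in $\mathcal F$, and in $\mathcal F_{\rm ind}$ if $\omega=n$. It has $y^*(0)=0$ and a finite initial primal–dual gap. After deleting any entries, $F_i^\circ$ is still $\mu$-strongly concave in $y$ and, apart from a decoupled term $-\mu y^2/2$, is $(7\ell/8)$-smooth.*

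*Proof.* *Concavity.* Each dual block occurs in at most two pairs $Y_l$. So $na\sum_lg_{l,i}$ is weakly convex with modulus $6na\Lambda/R\le r/2\le c_{\min}/2$. Thus $f_i$ is $(c_{\min}/2)$-strongly concave, which scales to $\mu$.

*Smoothness.* By Lemma 4(2), the last term of $f_i$ has mean-squared smoothness at most $64a\sqrt n\le26m\sqrt n$. Its individual smoothness is hence at most $26mn$. We use the first notion if $\omega=\sqrt n$ and the second if $\omega=n$. For $\kappa\ge8$, the constant of the functions $F_i^\circ$ is at most
$$\lambda\big[1+6\nu+\nu(\varsigma^2+2)+26m\omega\varsigma^2\big]\le\frac{9L}{32}+\mu\,\frac{2(\nu+26m\omega)}{c_{\min}}\le\frac{25L}{32}.$$
Indeed, the fraction multiplying $\mu$ is $2+52\omega/\nu\le\kappa/2$ if $m=1$, and at most $2^{25}m^2\omega\le\kappa/2$ if $m\ge2$. For $\kappa<8$ we have $\nu\ge32\omega$, and the constant in $x$ is at most $\lambda(1+6\nu+26\omega)\le L/4$. The cosine terms act on separate coordinates and have constant $L$. A mean-squared bound implies an individual bound that is larger by $\sqrt n$, which gives the last claim.

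*Initial budgets.* The gradient of $f$ at the origin is $-u_0$ in the block $x_0$ and zero elsewhere. Hence $y^*(0)=0$ and $U(0)=0$. Evaluate $f$ at $y=\bar y$ if $m=1$, and at $y=0$ otherwise. This gives
$$U(x)\ge\sum_j\big[48(\|x_j\|-1)_+^2-16\|x_j\|^2\big]-\tfrac12\ge-24(M+1)-\tfrac12\ge-64M .$$
Now $64M\lambda s^2\le\Delta$ and $\lambda^2s^2\le2L\Delta$. The function $F(\cdot,0)$ is bounded below because the radial terms dominate, so the primal–dual gap is finite. ∎

## Appendix B. The Value Function and Stationarity Barrier

**Lemma 6 (Stationary points reveal the last label).** *If $\|\nabla U(x)\|\le2^{-6}$, then $\langle x_M,u_E\rangle>\|x_M\|/2$.*

*Proof.* *Step 1: equations and a priori bounds.* If $\kappa\ge8$, let $y$ maximize $f(x,\cdot)$ and put $\chi_k=1/c_k$. Otherwise let $y=\bar y$ and $\chi_k=0$. Let $\Phi_{j,k}$ be the gradient of $a\sum_lg_l(Y_l)$ in $y_{j,k}$. Terms with indices out of range are omitted throughout. In both cases,
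$$y_{j,k}=\bar y_{j,k}-\chi_k\Phi_{j,k},\qquad\nabla_{x_j}U=\tau_jx_j-\mathbf 1_{j=0}u_0-\Phi_{j+1,0}+\Phi_{j,m},\tag{3}$$
where $\tau_j=1+6\nu(1-1/\|x_j\|)_+\ge1$. Comparing $y$ with zero on stage $j$ gives
$$\sum_kc_k\|y_{j,k}-\bar y_{j,k}\|^2\le\nu(\|x_{j-1}\|^2+\|x_j\|^2).\tag{4}$$
This is trivial if $\kappa<8$.

Let $X=\max_j\|x_j\|$. By (4), or by Lemma 4(4) if $\kappa<8$, all $\Phi_{j,0}$ and $\Phi_{j,m}$ have norm at most $\sqrt2\nu X$. If $X>2$, then (3) gives $X+3\nu X\le2^{-6}+1+2\sqrt2\nu X$, which is false. So $X\le2$.

Now (4) gives $\|y_{j,k}\|\le2^{13}\sqrt m$, and hence $\|Y_l\|\le\Lambda/2$. By Lemma 4(4), an entry $\alpha$ of depth $l$ contributes $\varphi_\alpha w_\alpha$ to $\Phi$, where
$$\varphi_\alpha=a(\langle w_\alpha,Y_l\rangle-\eta R)_+ .$$

*Step 2: decoys are stable.* The axis of $x_j$ is $u_{jm}$, and the axis of $y_{j,k}$ is $u_{(j-1)m+k}$. A superscript $\perp$ denotes projection orthogonal to the axis in each block. Let $\varphi$ be the vector of decoy coefficients, $\Psi$ the decoy part of $\Phi$, and $Z_j=\Psi_{j+1,0}-\Psi_{j,m}$. Each decoy enters at most two blocks of $Z$, so (1) gives $\|Z\|^2\le\frac{33}{16}\|\varphi\|^2$.

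For a decoy, the axial part of $Y_l$ contributes at most $\sqrt2\delta\|Y_l\|\le\eta R$ to $\langle w_\alpha,Y_l\rangle$. Hence $\varphi_\alpha^2/a\le\varphi_\alpha\langle w_\alpha,Y_l^\perp\rangle$. Sum over the decoys, and substitute (3) with $\Phi^\perp=\Psi^\perp$:
$$\frac{\|\varphi\|^2}a+\sum_{j,k}\chi_k\|\Psi_{j,k}^\perp\|^2\le\langle Z,x^\perp\rangle .$$
The left side is at least $\frac52\|\varphi\|^2$. For $m=1$ this holds because $a=2/5$. For $m\ge2$, every decoy touches an interior block. There $\chi_k\ge2^{19}$, and (1) bounds $\|\Psi_{j,k}^\perp\|^2$ below by $\frac{31}{32}$ times the sum of the squared coefficients of the decoys touching the block.

Therefore $\|Z\|\le\frac{33}{40}\|x^\perp\|\le\frac56\|x^\perp\|$. The second equation of (3) gives $\|x^\perp\|\le2^{-6}+\|Z\|$, so
$$\|x^\perp\|\le3/32,\qquad\|\varphi\|\le1.\tag{5}$$
In particular, the axial component of each $\Psi_{j,k}$ has magnitude at most $\delta\sqrt{2k_0}\le\eta$.

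*Step 3: transmission through one stage.* Let $t_j$ be the axial coordinate of $x_j$. Fix $j\ge1$. Let $z_k$ be the axial coordinate of $y_{j,k}$, and let $\pi_{j,k}=a(z_{k-1}-z_k-\eta R)_+$ be the planted coefficients.

At an interior block, (3) gives $|\pi_{j,k+1}-\pi_{j,k}|\le r|z_k|+\eta$. If such blocks exist, then $\nu=16$, and (4) gives $r\sum_{0<k<m}|z_k|\le\sqrt{128rm}=2^{-6}$. So every $\pi_{j,k}$ is within $2^{-6}+m\eta$ of $\bar\pi=\max_k\pi_{j,k}$.

The two endpoint equations in (3) give
$$t_{j-1}+t_j\le z_0-z_m+\frac{\bar\pi+\eta}8\le\frac52\bar\pi+m\eta R+\frac{\bar\pi+\eta}8\le\frac83\bar\pi+2^{-6}.$$
Since $m\eta\le2^{-7}$, it follows that
$$\pi_{j,k}\ge\tfrac38(t_{j-1}+t_j)-2^{-5}\qquad\text{for all }k.\tag{6}$$

*Step 4: induction along the chain.* The axial part of (3) gives
$$\tau_jt_j\ge\mathbf 1_{j=0}+\pi_{j,m}+\pi_{j+1,1}-2^{-5}.\tag{7}$$
Thus $t_j\ge-2^{-5}$ for all $j$. If $\|x_j\|>1$, this and (5) force $t_j\ge7/8$. Otherwise $\tau_j=1$. In either case $t_0\ge7/8$.

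Suppose that $t_{j-1}\ge7/8$ and $\tau_j=1$. For $j<M$, (6) and (7) give
$$\tfrac14t_j\ge\tfrac38\big(\tfrac78-\tfrac1{32}\big)-\tfrac3{32}=\tfrac{57}{256},$$
so $t_j\ge7/8$. For $j=M$ they give $\frac58t_M\ge\frac{17}{64}$. Hence $t_M\ge17/40$ in all cases, and (5) completes the proof. ∎

## Appendix C. Lower Bounds for Arbitrary Oracles

### C.1 Certificates for Exact Responses

At most $k_1=\lceil Ek_0\rceil$ entries are active at any point.

**Lemma 7 (Finite certificates).** *Given the query, each response (O1), (O2) or (O4) is determined by the entries of component $i$ that are active at one point, or by the report of nonexistence. A parameter $\gamma$ is legal exactly when $1/\gamma\ge\ell$, and the response (O2) is then unique.*

*Proof.* For a point $w$, let $F_i^w$ be obtained from $F_i$ by deleting all entries inactive at $w$. It agrees with $F_i$ near $w$. This settles (O1).

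For (O2), convexity at $\xi_i=\pi$ requires $1/\gamma\ge\ell$. For such $\gamma$, the problem in $\xi$ is public, strictly convex and coercive. By Lemma 5, the remaining problem is strongly convex–strongly concave, also after deletions. Its unique saddle point $w^+$ is stationary for the regularized $F_i^{w^+}$, and hence is the unique saddle point of that function too.

For (O4), let $w^+=(p^+,y^+)$ be the response, and put
$$G=\max_y(F_i+\mathcal R),\qquad G'=\max_y(F_i^{w^+}+\mathcal R).$$
Deleting entries decreases each $g_{l,i}$, so $G'\ge G$. The point $y^+$ is a local maximizer of the strongly concave function $(F_i^{w^+}+\mathcal R)(p^+,\cdot)$. It is therefore the unique maximizer, and $G'(p^+)=G(p^+)$. Thus $p^+\in\arg\min G'\subseteq\arg\min G$. The tie-breaking rule consequently selects $w^+$ for $F_i^{w^+}$ as well. ∎

Including (O3), a response can now be encoded in
$$b=B+1+3k_1\lceil\log_2(JK2^{2D}+1)\rceil$$
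bits. Choose
$$W=\lceil2^{J+10}n(B+1)k_1/\delta\rceil,\quad K=W^8,\quad D=\lceil40\delta^{-2}\ln W\rceil,\quad q=\lfloor nE/384\rfloor,\tag{8}$$
and put $P=nJ^2(b+2DJ+nJ)$. Then $b\le B+1+9k_1D$ and $D\le W^3$, so $P\le nJ^2W^4$. Hence
$$K\ge2^{J+7}qP,\qquad e^{-D\delta^2/2}\le W^{-20}.\tag{9}$$
By Hoeffding's inequality, incoherence fails with probability at most $(2nJK)^2W^{-20}\le1/64$.

### C.2 The Communication Bound

In a *protocol*, each component knows its own lists. At each of $q$ steps, a component chosen from the transcript broadcasts $b$ bits. The transcript then determines an output $z\in\mathbb R^D$. A vertex $v$ is *found* if $\langle z,u_v\rangle>\delta\|z\|$. In the next lemma we do not condition on incoherence.

**Lemma 8 (Planted trees are found slowly).** *For either tree, with the parameters (8), a deterministic protocol finds at least half of the vertices of depth $E$ with probability at most $1/8$.*

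*Proof.* Write $\Omega=\mathcal U^2$ and $\beta=2^{1/J}$. For a set $A$ of edges, let $\mathbb P_A$ be the law in which the whole secret is drawn but only the edges of $A$ are planted. The true law $\mathbb P$ plants all edges. Under $\mathbb P_\emptyset$, the lists are uniform.

*Step 1: refining the transcript.* A *cell* is a set $X$ of inputs of one component, together with a set of *pinned* list positions, with two properties:

- All inputs in $X$ agree at the pinned positions.
- Any assignment to any $k$ unpinned positions is taken by at most a fraction $(\beta/|\Omega|)^k$ of $X$.

Each component starts with the cell of all inputs and no pins. Put $\zeta=2^{-b-2DJ}/(nJ)$. When a component with cell $X$ speaks, split $X$ according to the message, and partition each class as follows. While the remainder $X'$ has size at least $\zeta|X|$, choose a maximal set $H$ of unpinned positions for which some assignment is taken by at least a fraction $(\beta/|\Omega|)^{|H|}$ of $X'$. The empty set qualifies. Remove the inputs with that assignment, and pin $H$ in the removed set. By maximality this set is a cell.

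If the true input lies in a final remainder, the run *aborts*. Under $\mathbb P_\emptyset$ this has probability at most $q2^b\zeta$. Since $\mathbb P\le|\Omega|^J\mathbb P_\emptyset$, it has $\mathbb P$-probability at most $1/384$. All events below refer to histories that have not aborted.

Consider $|X|\,|\Omega|^{\#\text{pins}}$ divided by the number of all inputs of the component. This ratio starts at one and never exceeds one. Each step of the component multiplies it by at least $\zeta\beta^{|H|}$. So no component has more than $qJ\log_2(1/\zeta)\le P$ pins.

*Step 2: removing unpinned edges.* The inputs that produce a refined history $\mathcal H$ form a product of cells. Fix the secret, and let $A$ be the set of edges whose planted position is pinned in $\mathcal H$. If a pinned value disagrees with the secret, then $\mathbb P(\mathcal H\mid\text{secret})=0$. Otherwise, the definition of a cell gives
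$$\mathbb P(\mathcal H\mid\text{secret})\le|\Omega|^J\,\mathbb P_\emptyset(\mathcal H)\Big(\frac\beta{|\Omega|}\Big)^{J-|A|}\le2|\Omega|^{|A|}\mathbb P_\emptyset(\mathcal H)=2\,\mathbb P_A(\mathcal H\mid\text{secret}).$$
Let $A_t$ be the set of pinned edges after step $t$. For any event $\mathcal E$ determined by the secret and the refined history through step $t$, we obtain
$$\mathbb P(\mathcal E,\ A_t=A)\le2\,\mathbb P_A(\mathcal E,\ A_t=A).\tag{10}$$

*Step 3: edges are pinned in order.* Call a run *orderly* if every pinned edge either leaves the root or has a parent edge that was pinned at a strictly earlier step. Suppose that $e$ is a first violation, at step $t$. Then $A_{t-1}$ is a rooted subtree, and $e$ touches neither this subtree nor the root. The other edges pinned at step $t$ have the same owner as $e$, so they do not touch $e$ either.

Thus $A=A_t$ contains an isolated edge away from the root. For each such set $A$, fix one such edge $e$. Under $\mathbb P_A$, its two labels are uniform and occur in no other planted entry. The lists are therefore independent of $(\sigma_e,k_e)$, and this position is pinned with probability at most $P/K$. By (9), (10) and a union bound over $t$ and $A$, a violation has probability at most $2^{J+1}qP/K\le1/64$.

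*Step 4: found vertices touch pinned edges.* If a nonroot vertex $v$ touches no edge of $A$, then $u_v$ is independent of $z$ under $\mathbb P_A$. By (10) and Hoeffding's inequality, some nonroot vertex untouched by $A_q$ is found with probability at most $2^{J+1}JW^{-20}\le1/64$.

*Step 5: counting.* In an orderly run on the branching tree, the owners along the root path of any touched vertex form a subsequence of the speakers. These owners determine the vertex. So at most $\binom qE\le(\mathrm eq/E)^E<N^E/2$ vertices of depth $E$ are touched.

On the path, let $T_l$ be the first step at which edges $1,\dots,l$ are all pinned, with $T_0=0$. Call the gap $T_{l+1}-T_l$ *short* if it is at most $N/64$. Let $i_t$ be the speaker at step $t$. By (10), applied after step $t-1$,
$$\mathbb P(\text{orderly, gap }l\text{ short})\le2\sum_t\mathbb P_{\{1,\dots,l\}}\big(i_t=\sigma_{l+1},\ T_l<t\le T_l+N/64\big)\le\frac1{32}.$$
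The last inequality holds because, under this law, $\sigma_{l+1}$ is independent of the speakers and of $T_l$.

If all $E$ edges are pinned within $q\le NE/128$ steps, then at least $E/2$ gaps are short. By Markov's inequality, an orderly run does this with probability at most $1/16$. Finally, $1/384+2/64+1/16<1/8$. ∎

### C.3 Proof of Theorem 1

Either accuracy guarantee implies $\mathbb P(\|\nabla V(p_{\rm out})\|\le4\varepsilon)\ge2/3$ on every instance. Call this event *success*.

*The accuracy term.* Let $M\ge1$, and fix the seed of the algorithm. We simulate its first $q$ queries by a protocol. The queried component sends its answer to (O3) and the certificates of Lemma 7.

To define the protocol on all inputs, let a component send zeros if its lists extend to no incoherent collection. Pad with dummy messages once the algorithm stops or the transcript becomes impossible for incoherent lists. Output the block $x_M$ of the algorithm's answer if it has stopped, and zero otherwise.

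On incoherent lists the simulation is exact. Since $\lambda s2^{-6}=4\varepsilon$, Lemma 6 shows that success within $q$ queries finds the last vertex. Average over the seed and condition on incoherence. Lemma 8 gives
$$\mathbb P(\text{success},\ Q\le q)\le\tfrac18\cdot\tfrac{64}{63}<\tfrac16 .$$
Hence $\mathbb P(Q>q)\ge1/2$, and some fixed instance has
$$\mathbb EQ\ge(q+1)/2\ge nE/768.\tag{11}$$
Put $h_\omega=n\min\{\kappa/\omega,\sqrt{\kappa/\omega}\}$, so that $h_{\sqrt n}=h$. The parameters satisfy $nm/\nu\ge2^{-18}h_\omega$ and $M\ge2^{-28}S/\nu$. Thus $\mathbb EQ\ge2^{-56}h_\omega S$.

*The term $n$.* Draw a uniform index $I$ and a uniform sign $\sigma$, and set
$$F_i(p,y)=Lp^2/2-5n\sigma\varepsilon\mathbf 1_{i=I}\,p-\mu y^2/2 .$$
These sums lie in $\mathcal F_{\rm ind}$, and no output succeeds for both signs. Until $I$ is queried, the run is the same as without the linear term. So success within $\lfloor n/12\rfloor$ queries has probability at most $1/12+1/2$. It follows that $\mathbb EQ\ge n/144$ on some instance.

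*Assembly.* If $M\ge1$, the larger of the two bounds is at least $2^{-57}(n+h_\omega S)$. If $M=0$, then $S\ge2^{31}$ forces $\nu>16$ and $m=1$. Hence $h_\omega S\le2^{45}n$, and the second bound suffices.

The dimension is at most $4ED+n$. Here $E\le mS$, $m\le\sqrt\kappa$ and $\delta^{-2}=O(n^4m^{14})$, so (8) gives the stated estimate. ∎

## Appendix D. Individually Smooth Components

The case $\omega=n$ above proves a lower bound on $\mathcal F_{\rm ind}$ with $h_n\ge h/\sqrt n$. It therefore proves Theorem 2 for bounded $n$, and we may assume that $n$ exceeds a large universal constant. We use the branching tree. Construction parameters are redefined in this appendix, and $C$ denotes universal constants.

### D.1 Construction and Class Membership

For a small universal $c_1\le1/64$, put
$$m=\max\Big\{1,\Big\lfloor\sqrt{c_1\kappa/\sqrt n}\Big\rfloor\Big\},\qquad\varrho=\min\Big\{1-\frac1{2m},\ \frac{c_1\kappa}{\sqrt n}\Big\},$$
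$$\beta_1^2=16(1-\varrho^2)\varrho^{1-2m},\qquad\beta_2^2=\frac{1-\varrho^2}{16\varrho}.$$
Then $\varrho^{m-1}\ge1/2$, $\beta_1^2+\beta_2^2\le65/\varrho$ and $nm\varrho=\Omega(h)$. For a small universal $c_2$, set
$$\lambda=c_2\varrho L,\quad s=32\varepsilon/\lambda,\quad M=\lfloor\Delta/(10^4\lambda s^2)\rfloor,\quad E=Mm,$$
and assume $M\ge1$. Let $R_0=256\sqrt M$ and $R=4R_0(1+8m^2(\beta_1+\beta_2))$.

We choose three small numbers $\iota,\eta,\delta\in(0,1)$ in this order, depending only on $n,\kappa,S$. The symbol $o(1)$ denotes a quantity that becomes arbitrarily small when $\eta$ and then $\delta$ are chosen, uniformly in $K$, $D$ and the lists.

Take a smooth $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,1]$, vanishes on some $[T,\infty)$, and satisfies $|t\chi'(t)|+|t^2\chi''(t)|\le\iota$. A fixed smooth step in $\log t/\log T$ works for large $T$. Suppose that $G$ is $L_G$-smooth on the ball of radius $T\rho$, with $G(0)=0$ and $\nabla G(0)=0$. The product rule gives, almost everywhere,
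$$\big\|\nabla^2[\chi(\|z\|/\rho)G]-\chi(\|z\|/\rho)\nabla^2G\big\|\le3\iota L_G.\tag{12}$$

Write $G^\flat(z)=(1-\chi(\|z\|/\eta))G(z)$, and define
$$\phi(z_1,z_2)=(z_1z_2)^\flat,\qquad\psi_j(z)=\Big(32\operatorname{dist}^2\big(z,[0,N^{-jm/2}]\big)-\frac{1+\gamma_j}2z^2\Big)^\flat .$$
Here $\gamma_j=16\varrho^{3-2m}\le64$ if $\kappa\ge64$ and $j<M$, and $\gamma_j=0$ otherwise. With sums over the entries of component $i$ at the indicated depth, put
$$g_{l,i}(y,y')=\frac1{\sqrt N}\sum_{\text{depth }l}\phi(\langle u_\alpha^-,y\rangle,\langle u_\alpha^+,y'\rangle),\qquad H_i(x)=\frac1N\sum_{j=0}^M\ \sum_{\text{depth }jm+1}\psi_j(\langle u_\alpha^-,x_j\rangle).$$

The blocks $x_j$, $y_{j,k}$ and $Y_l$ are as in Section A.3. Now let $\bar y_{j,0}=\beta_1x_{j-1}$, $\bar y_{j,m}=-\beta_2x_j$ and $d_0=d_m=1$. For $0<k<m$, let $\bar y_{j,k}=0$ and $d_k=1+\varrho^2$. For a large universal $C_1$, define
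$$f_i=\tfrac12\|x\|^2-\langle u_0,x_0\rangle+\frac{C_1}\varrho(\|x\|-R_0)_+^2+n\chi(\|x\|/R)H_i(x)+\mathcal L_i,$$
$$\mathcal L_i=\begin{cases}-\frac12\sum_{j,k}d_k\|y_{j,k}-\bar y_{j,k}\|^2+n\varrho\,\chi(\|y\|/R)\sum_{l\le E}g_{l,i}(Y_l),&\kappa\ge64,\\[2pt]-n\,\chi(\|x\|/R)\sum_{j=1}^Mg_{j,i}(x_{j-1},x_j),&\kappa<64.\end{cases}$$

For $\kappa\ge64$, set $F_i^\circ=\lambda s^2f_i(x/s,\varsigma y/s)$ with $\varsigma^2=8m^2\mu/\lambda$, and $U=\max_yf$. For $\kappa<64$, where $m=1$, set $F_i^\circ=\lambda s^2f_i(x/s)-\mu y^2/2$ and $U=f$. Define $F_i$ by (2) with $\ell=L$.

An entry is *active* if, in some term containing it, the variable of the outer cutoff has norm at most $TR$ and the argument of $\phi$ or $\psi_j$ has norm at least $\eta$. Deleting the inactive entries leaves $F_i$ unchanged near the point.

**Lemma 9 (Individual smoothness and mean concavity).** *At most $k_1=k_1(n,\kappa,S)$ entries are active at any point. After deleting any entries, each $F_i^\circ$ is $(7L/8)$-smooth, apart from a decoupled term $-\mu y^2/2$. The mean $F$ is $\mu$-strongly concave.*

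*Proof.* Suppose that $k$ distinct labels have inner product of magnitude at least $\eta/2$ with a vector of norm at most $TR$. By (1), $k\eta^2/4\le(1+k\delta)T^2R^2$. So $k\le8T^2R^2/\eta^2$ for small $\delta$. Each label occurs in at most $N+1$ entries, which proves the first claim. The distinct active and planted labels thus have Gram matrix $I+o(1)$.

The functions $\phi$ and $\psi_j$ are $C$-smooth. Within one component, all labels at a given depth are distinct. On the ball of radius $TR$, the function $g_{l,i}$ is therefore $(C/\sqrt N)$-smooth and $H_i$ is $(C/N)$-smooth. For $\kappa\ge64$, (12) bounds the smoothness of $F_i^\circ$ by
$$C(1+C_1)\lambda/\varrho+8m^2\mu(2+C\varrho\sqrt n).$$
The second term is at most $(16+Cc_1\kappa)\mu\le L/2$ for small $c_1$. The first is at most $L/4$ for small $c_2$. For $\kappa<64$ we have $\sqrt n\le1/\varrho$, so the first term suffices.

For concavity, let $\kappa\ge64$. By (12), the Hessian of $\phi$ is within $3\iota$ of a multiple, in $[0,1]$, of the Hessian of $z_1z_2$. At a given depth, each upper label occurs at most $N$ times and each lower label once. The Cauchy–Schwarz inequality therefore bounds the Hessian form of $\sum_ig_{l,i}$ in a direction $(z,z')$ by
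$$2\|z\|\|z'\|+(C\iota\sqrt N+o(1))(\|z\|^2+\|z'\|^2).$$
The outer cutoff multiplies the summed Hessian by a number in $[0,1]$ and adds an error of norm at most $C\iota\sqrt N$. Moreover,
$$\sum_kd_k\|z_k\|^2-2\varrho\sum_k\|z_{k-1}\|\|z_k\|\ge(1-\varrho)^2\|z\|^2\ge\frac{\|z\|^2}{4m^2}.$$
For small $\iota$ and $\delta$, the mean $f$ is thus $1/(8m^2)$-strongly concave. This scales to $\mu$. ∎

### D.2 The Barrier

**Lemma 10 (Stationary points reveal half a level).** *We have $U(0)=0$ and $U\ge-10^4M$. If $\|\nabla U(x)\|\le1/8$, then $\langle x_M,u_v\rangle>\delta\|x_M\|$ for at least half of the vertices $v$ of depth $E$.*

*Proof.* *Step 1: reduction to orthonormal labels.* Let $\|x\|\le2R_0$. If $\kappa\ge64$, the maximizer $y$ of $f(x,\cdot)$ satisfies $\|y\|\le8m^2\|\bar y\|<R$. So the outer cutoffs equal one near $(x,y)$.

Delete the inactive decoys, and replace the remaining labels by orthonormal vectors at distance $o(1)$. In the planted entries, also remove the operation $\flat$. The number of remaining entries is bounded independently of $\delta$, and the number of planted entries is independent of $\eta$. These changes therefore alter $\nabla f(x,y)$ by $o(1)$.

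Apart from the radial wall, the modified function is a sum of two parts. The *planted part* depends on the projection of each block onto the labels of the vertices at its depth. The other part depends on the orthogonal complements $x^\perp$ and $y^\perp$.

*Step 2: the planted part.* View a block of depth $l$ as a function on the vertices of that depth, by multiplying its coordinates by $N^{l/2}$. Let $\mathbb E$ average over a uniform descent from the root, and let $\mathbb E_l$ condition on its first $l$ steps. Squared norms become second moments, and $\sum_ig_{l,i}(y,y')$ becomes $\mathbb E[yy']$. Write $t_j$ for the function representing $x_j$.

Let $\kappa\ge64$, and consider stage $j$. Put $l_0=(j-1)m$, $b_0=\beta_1t_{j-1}$ and $b_m=-\beta_2t_j$. The stage contributes
$$\mathbb E\Big[b_0y_0+b_my_m-\frac{b_0^2+b_m^2}2-\frac{1-\varrho^2}2y_0^2-\frac12\sum_{k=1}^m(y_k-\varrho y_{k-1})^2\Big].$$
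Maximize separately over $y_0$ and the differences $y_k-\varrho y_{k-1}$. The result is
$$\mathbb E\Big[\frac{(b_0+\varrho^m\mathbb E_{l_0}b_m)^2}{2(1-\varrho^2)}-\frac{b_0^2}2+\frac12\sum_{k=1}^{m-1}\varrho^{2(m-k)}(\mathbb E_{l_0+k}b_m)^2\Big]=\mathbb E\Big[\frac{\gamma_{j-1}}2t_{j-1}^2-t_{j-1}t_j+\frac\varrho{32}t_j\mathcal P_jt_j\Big],$$
where $\mathcal P_j$ is a convex combination of conditional expectations. For $\kappa<64$, the same final expression holds with $\mathcal P_j=0$.

Each vertex label is the upper label of $N$ planted entries. The quadratic terms of $\psi_j$ therefore cancel both $\frac12\mathbb Et_j^2$ and $\frac{\gamma_j}2\mathbb Et_j^2$. Let $\hat t$ be $t$ clipped to $[0,1]$, and let $e_0$ be the indicator of the root. In the norm $\|t\|^2=\sum_j\mathbb Et_j^2$, the gradient of the planted value is
$$\mathbf r=64(t-\hat t)-\mathcal Bt-e_0,\qquad(\mathcal Bt)_j=t_{j-1}+\mathbb E_{jm}t_{j+1}-\frac\varrho{16}\mathcal P_jt_j,\tag{13}$$
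with terms out of range omitted. The operator $\mathcal B$ has norm at most $3$, both in this norm and in the supremum norm.

*Step 3: the complement.* Every decoy label occurs once. Hence the decoy terms of $\sum_iH_i$ have gradient at most $C\|x^\perp\|/N$. For $\kappa\ge64$, dual stationarity gives
$$\|y^\perp-\bar y^\perp\|\le C\varrho N^{-1/2}\|y^\perp\|+o(1).$$
For large $N$, we may replace $y^\perp$ by $\bar y^\perp$ on the right after doubling $C$. Since $\beta_1^2+\beta_2^2\le65/\varrho$, the dual blocks contribute at most $CN^{-1/2}\|x^\perp\|+o(1)$ to the gradient in $x^\perp$. For $\kappa<64$, the cross terms obey the same bound directly. Thus, for large $n$,
$$\nabla U(x)=\mathbf r+x^\perp+Z+\frac{C_1}\varrho\nabla(\|x\|-R_0)_+^2+o(1),\tag{14}$$
where $Z$ lies in the complement and $\|Z\|\le\|x^\perp\|/2$.

*Step 4: coercivity.* By (13), $\langle\mathbf r,t\rangle\ge61\|t\|^2-(64\sqrt{M+1}+1)\|t\|$. So for $\|x\|\le2R_0$, (14) gives
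$$\langle\nabla U(x),x\rangle\ge\tfrac12\|x\|^2-100\sqrt M\|x\|.\tag{15}$$

This inequality also holds for $\|x\|>2R_0$, if $C_1$ is large. There the wall contributes at least $C_1\|x\|^2/\varrho$. The primal list terms contribute at least $-C\|x\|^2/\varrho$, by their smoothness. For $\kappa\ge64$, the same lower bound holds for the maximized mean of the $\mathcal L_i$, because adding $\frac12\|\bar y\|^2$ makes it convex with zero gradient at the origin.

Clearly $y^*(0)=0$ and $U(0)=0$. Integrating (15) along rays gives $U\ge-10^4M$.

*Step 5: propagation.* Suppose that $\|\nabla U(x)\|\le1/8$. Then $\|x\|\le R_0$ by (15), and $\|\mathbf r\|\le1/4$ by (14). Put $w=(64-\mathcal B)^{-1}(\mathcal B\hat t+e_0)$. Then
$$\|w\|_\infty\le4/61,\qquad\|t-\hat t-w\|\le\|\mathbf r\|/61 .$$
With the convention $\hat t_{-1}=1$, the identity $64w=\mathcal B\hat t+e_0+\mathcal Bw$ gives, pointwise,
$$64w_j\ge\hat t_{j-1}-\tfrac1{16}-\tfrac{12}{61}\ge\hat t_{j-1}-\tfrac12 .$$
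Consider a descent on which some $t_j\le1$, and take the first such $j$. There $w_j\ge1/128$, while $t_j-\hat t_j\le0$. By Markov's inequality, such descents have probability at most $(128/61)^2\|\mathbf r\|^2<1/2$.

So $t_M>1$ on at least half of the vertices of depth $E$. For each of them, $\langle x_M,u_v\rangle\ge N^{-E/2}-o(1)>\delta R_0\ge\delta\|x_M\|$. ∎

### D.3 Proof of Theorem 2

Lemmas 9 and 10 place the sum in $\mathcal F_{\rm ind}$, since $10^4M\lambda s^2\le\Delta$ and $\|\nabla F(0,0)\|^2=\lambda^2s^2\le2L\Delta$.

For (O1) and (O2), the proof of Lemma 7 used only local agreement after deletions and $(7\ell/8)$-smoothness. It therefore applies here. Choose $K$ and $D$ by (8), with the present $J$, $k_1$ and $\delta$. The dimension is then at most $C(n,\kappa,S)\log(B+2)$.

Since $\lambda s/8=4\varepsilon$, Lemma 10 shows that a successful output finds half of the vertices of depth $E$. The simulation of Section C.3 and Lemma 8 now give (11), that is,
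$$\mathbb EQ\ge nmM/768=\Omega(nm\varrho S)=\Omega(hS).$$
If $M=0$, then $\varrho S=O(1)$. For large $S_0$ this forces $\varrho<1/2$ and $m=1$, so $hS=O(n)$. In both cases, the bound $n/144$ of Section C.3 completes the proof. ∎
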